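# Semiparametric Analysis of Interval-Censored Data When Diagnostic Accuracy Is an Unknown Function of Disease Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic test usually misses early disease more often than established disease. Its sensitivity then depends on the unobserved onset time, and the analysis of repeated diagnoses becomes a blind deconvolution problem. We show that two diagnoses per subject, at continuously distributed times, suffice to solve it without a gold standard. We consider the Cox model, with or without a terminal event linked to onset by a shared random effect. Specificity is an unknown smooth function of time. Sensitivity is an unknown smooth function of visit time and onset time, and may rise abruptly or gradually after onset. We prove that all components are identifiable and that the efficient information for the regression coefficients is nonsingular. We construct an asymptotically normal estimator that attains the efficiency bound. In contrast, absolute risks cannot be estimated at the root-$n$ rate, even after averaging over time. Finally, three diagnoses identify the onset distribution, the sensitivity and the specificity with no hazard model, even when accuracy depends on the covariates and the time of death. Two suffice if specificity is constant in time, and neither number can be lowered.

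**Keywords:** Blind deconvolution; Cox proportional hazards model; Diagnosis accuracy; Interval censoring; Semiparametric efficiency; Terminal event.

## 1. Introduction

The onset of a chronic disease is usually studied through diagnoses made at occasional visits. When the diagnoses are correct, the onset time is interval censored, and efficient methods for the Cox model are available (Huang, 1996; Zeng, Mao and Lin, 2016; Gao et al., 2019). Meier, Richardson and Hughes (2003) and Gu, Ma and Balasubramanian (2015) allowed misdiagnosis with constant sensitivity and specificity, and discussed when the two constants can be estimated. Deng, Zeng and Wang (2026) added a terminal event and developed efficiency theory in continuous time, with both constants known. They listed unknown accuracy and time-varying accuracy as directions for further work.

A harder form of variation is that sensitivity changes as the disease advances. Two diseased subjects examined on the same day then have different chances of a positive result, and the difference depends on their unobserved onset times. This dependence is familiar in HIV testing (Balasubramanian and Lagakos, 2003) and cancer screening (Wu, Cariño and Wu, 2008), where the sensitivity curve is supplied externally or given a restricted form. Without such restrictions, an early onset that is detected slowly resembles a late onset that is detected quickly. It is not obvious that the data can tell them apart.

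General results on latent variables do not settle the matter. Hui and Walter (1980) and Allman, Matias and Rhodes (2009) treated finitely many latent states. Delaigle, Hall and Meister (2008) treated repeated continuous measurements with additive errors. Hu and Schennach (2008) studied unknown measurement kernels under injectivity and centering assumptions, and their root-$n$ theory assumes that the parameter is a regular functional. For durations measured with unknown error, the rank method of Abrevaya and Hausman (1999) recovers the coefficients only up to scale, so it does not give hazard ratios.

This paper shows that hazard ratios can be estimated efficiently, at the root-$n$ rate, when the dependence of sensitivity on onset time is unknown. To our knowledge, this is the first such result. The main step is to prove that the efficient information is positive. The usual approach inverts the nuisance information operator. That is impossible here, because every score for the baseline hazard is a limit of scores for the sensitivity. We instead construct contrasts between pairs of diagnoses that cancel the baseline hazard and the accuracy functions together. We also determine how many diagnoses are needed for identification when no hazard model is assumed.

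## 2. Motivating Application

Deng, Zeng and Wang (2026) analyzed 759 participants in the Alzheimer's Disease Neuroimaging Initiative, who had 5.8 visits on average. They took a sensitivity of 0.83 and a specificity of 0.55 from earlier studies. With these values, every diagnosis is positive with probability at least 0.45, whatever the onset time. Yet they report that 11.7% of the diagnoses were positive. Discarding one negative baseline visit per participant would raise this only to about 14%.

The external accuracy values therefore do not appear to describe this cohort. The same authors note that published accuracy varies with pathological severity, so another pair of constants may also be inadequate. These observations motivate a method that learns the accuracy from the cohort itself. Our contribution is theoretical, and we do not reanalyze the data.

## 3. Method

### 3.1 Models and data likelihood

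We observe $n$ independent and identically distributed subjects. Let $T$ be the onset time, $D$ the death time and $X\in\mathbb R^d$ the baseline covariates. As in Deng, Zeng and Wang (2026), let $b\sim N(0,\sigma^2)$ be independent of $X$. Given $(X,b)$, the times $T$ and $D$ are independent with hazards
$$
\lambda(t)e^{\beta^\top X+b}\qquad\text{and}\qquad \nu(t)e^{\gamma^\top X+b}. \tag{1}
$$
Write $\Lambda$ and $V$ for the cumulative baseline hazards, and let $\theta=(\beta,\gamma,\sigma^2)$. We call this the *joint model*. We also treat the *ordinary Cox model*, in which $b=0$, $D=\infty$, $\theta=\beta$ and $\nu$ is omitted.

A subject is scheduled for $N\le\bar N$ visits at times $0<Q_1<\dots<Q_N\le\tau$. Vital status is followed until a censoring time $C\le\tau^*$, where $\tau^*>\tau$. We observe $X$, $Y=D\wedge C$, $\Delta=1\{D\le C\}$, and the pairs $(Q_j,\xi_j)$ with $Q_j\le Y$. Here $\xi_j=1$ denotes a positive diagnosis.

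We assume that $(N,Q,C)$ is independent of $(T,D,b)$ given $X$, and that the law of $(X,N,Q,C)$ does not involve the parameters. Given all these variables, the diagnoses are independent, and $\xi_j=1$ with probability $z(Q_j,T)$, where
$$
z(t,u)=a(t)+e(t,u),\qquad e(t,u)=0\ \text{ for } t<u. \tag{2}
$$
Thus $1-a(t)$ is the specificity at time $t$, and $a(t)+e(t,u)$ is the sensitivity at $t$ after onset at $u$. On the triangle $\mathbb T=\{0\le u\le t\le\tau\}$ we write
$$
e(t,u)=\frac{(t-u)^k}{k!}\,h(t,u),\qquad h(t,t)>0. \tag{3}
$$
The functions $a$ and $h$ and the integer $k\ge0$ are unknown. The chance of a positive result jumps at onset if $k=0$ and rises continuously if $k\ge1$. Constant sensitivity $p$ and specificity $q$ correspond to $k=0$, $a=1-q$ and $h=p+q-1$.

Let $\omega=(\theta,\log\lambda,\log\nu,a,h)$ and
$$
\pi(u)=\prod_{j:Q_j\le Y}z(Q_j,u)^{\xi_j}\{1-z(Q_j,u)\}^{1-\xi_j}.
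$$
With $k$ suppressed in the notation, one subject contributes the likelihood
$$
L(\omega)=E_b\Big[\{\nu(Y)e^{\gamma^\top X+b}\}^{\Delta}\exp\{-V(Y)e^{\gamma^\top X+b}\}\int \pi(u)\,P(T\in du\mid X,b)\Big]. \tag{4}
$$
Since $\pi$ is constant beyond $\tau$, only the restriction of $\lambda$ to $[0,\tau]$ enters.

### 3.2 Maximum likelihood estimation and one-step update

Let $H^r$ denote the Sobolev space of order $r$. We regard $\omega$ as an element of the Hilbert space
$$
\mathcal H=\mathbb R^{\dim\theta}\times H^r[0,\tau]\times H^r[0,\tau^*]\times H^r[0,\tau]\times H^r(\mathbb T),
$$
with norm $\|\cdot\|$. We write $\|\cdot\|_\infty$ for the largest supremum norm of the components.

Fix $\bar k$, $M$, $\epsilon>0$ and a compact convex set $\Theta$. For $k\le\bar k$, let $\Omega_k$ consist of those $\omega$ for which $\theta\in\Theta$, the four functions have $H^r$ norm at most $M$, $h(t,t)\ge\epsilon$, and $\epsilon\le z\le1-\epsilon$. Let $A_\omega\dot\omega$ be the derivative of $\log L$ at $\omega$ in the direction $\dot\omega\in\mathcal H$.

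Take $n=2n'$ for simplicity, and split the sample in half. On the first half, let $(\tilde k,\tilde\omega)$ maximize the likelihood over $k\le\bar k$ and $\omega\in\Omega_k$. On the second half, with observations $O_i$, minimize
$$
\sum_{i=1}^{n'}\{1-A_{\tilde\omega}\dot\omega(O_i)\}^2+\|\dot\omega\|^2 \tag{5}
$$
over $\dot\omega\in\mathcal H$. Add the $\theta$-component of the minimizer to $\tilde\theta$.

This update has a closed form. Let $\mathbf U$ be the matrix whose rows are the scores for $\theta$. Each subject's nuisance score is a bounded linear functional on the function components of $\mathcal H$. Let $\mathbf K$ be the Gram matrix of the representers of these functionals. The updated estimate is
$$
\tilde\theta+\mathbf J^{-1}\mathbf U^\top(\mathbf K+\mathbf I)^{-1}\mathbf 1,\qquad \mathbf J=\mathbf U^\top(\mathbf K+\mathbf I)^{-1}\mathbf U+\mathbf I. \tag{6}
$$
Repeat with the halves exchanged. Let $\hat\theta$ be the average of the two updated estimates, and let $\hat{\mathcal I}$ be the average of the two matrices $\mathbf J/n'$.

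Sample splitting for one-step estimation follows Schick (1986). Our use of a penalty of order $1/n$, which avoids smoothness assumptions on the influence function, parallels Hirshberg and Wager (2021).

### 3.3 Extension to unrestricted hazards and differential errors

For identification alone, we can drop (1) and (3). In the *unrestricted model*, we keep the sampling assumptions and (2), and work conditionally on $(X,D\wedge\tau^*)$. The distribution function $F$ of $T$ and the measurable functions $a$ and $e$ may depend arbitrarily on these variables. In particular, diagnoses may become more accurate near death. The covariate $X$ may now be a whole external covariate path. We seek $F$, $a$ and $e$ at times before $D\wedge\tau$.

## 4. Asymptotic Theory

Let $(k_0,\omega_0)$ be the true parameter. The first three conditions concern the joint and ordinary Cox models. The fourth concerns the unrestricted model.

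**Condition 1.** The integer $r$ satisfies $r\ge6\bar k+11$, and $k_0\le\bar k$. The point $\theta_0$ is interior to $\Theta$, and $\omega_0$ satisfies the inequalities defining $\Omega_{k_0}$ strictly. In the joint model, $\sigma^2>0$ throughout $\Theta$.

**Condition 2.** The support of $X$ is bounded and is not contained in a hyperplane. In the ordinary Cox model, the support of $\beta_0^\top X$ has at least three points.

**Condition 3.** There are constants $c_0>0$ and $g\in[0,\tau/4]$ such that, almost surely, the measure
$$
B\mapsto E\Big[1\{C=\tau^*\}\sum_{j<l}1\{(Q_j,Q_l)\in B\}\Bigm| X\Big]
$$
is at least $c_0$ times Lebesgue measure on $\{(s,t)\in[0,\tau]^2:t-s>g\}$.

**Condition 4.** Almost surely, the following holds for every $t<D\wedge\tau$. The function $F$ is continuous on $[0,t]$, with $F(0)=0$ and $F(t)<1$. If $\varphi\in L^2([0,t],dF)$ and $\int_0^s e(s,u)\varphi(u)\,dF(u)=0$ for almost every $s\le t$, then $\varphi=0$.

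Condition 2 allows $\beta_0=\gamma_0=0$ in the joint model, so the theory covers tests of no effect. Condition 3 holds with $g=0$ if, for example, each subject has two visits at independent uniform times and $C=\tau^*$. A positive $g$ allows a minimum gap between visits.

Condition 4 is a completeness condition, requiring the test to respond from the moment of onset. It holds under (3) if $h\in C^{k+1}(\mathbb T)$ and $F$ has a bounded density, by Lemma S3(a). It also holds, with no smoothness, if $F$ is absolutely continuous and $e(t,u)=e_0(t-u)$ for a function $e_0$ that is not almost everywhere zero on any interval $(0,\delta)$. This follows from the convolution theorem of Titchmarsh (1926).

**Lemma 1.** *Under Conditions 1–3 with $g=0$, if $k\le\bar k$ and $\omega\in\Omega_k$ give the true distribution of the observed data, then $(k,\omega)=(k_0,\omega_0)$.*

Put $\kappa=(r-2k_0-4)/(r-1)$. Condition 1 gives $\kappa>2/3$.

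**Theorem 2.** *Assume Conditions 1–3.*

*(a) If $g=0$, then $P(\tilde k=k_0)\to1$ and $\|\tilde\omega-\omega_0\|_\infty=O_p(n^{-\kappa r/(2r+2)})$.*

*(b) There are constants $g_0>0$ and $C_0$, depending on the visit and censoring scheme only through $c_0$ and $\bar N$, such that for $g\le g_0$,*
$$
|\tilde\theta-\theta_0|\le C_0\,g^{r-2}+O_p(n^{-r/(2r+2)}).
$$

Thus the baseline hazards, the specificity and the whole sensitivity surface are recovered uniformly, with an exponent that approaches $1/2$ as $r$ grows. Our main result concerns $\theta$.

**Theorem 3.** *Under Conditions 1–3 with $g=0$, the efficient information $\mathcal I$ for $\theta$ is nonsingular. With $\ell^*$ denoting the efficient score,*
$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\ell^*(O_i)+o_p(1)\ \to_d\ N(0,\mathcal I^{-1}).
$$
*Hence $\hat\theta$ is regular and attains the semiparametric efficiency bound. Moreover, $\hat{\mathcal I}\to_p\mathcal I$.*

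Wald intervals for the hazard ratios are therefore asymptotically valid. The information is positive for the following reason. In a group $w$ of subjects with onset density $f_w$, two diagnoses carry information about $\int e(s,u)e(t,u)f_w(u)\,du$. We invert the kernel $e$ in each argument. We then combine the groups with weights $\Phi_w(u,v)$ that are orthogonal to both vectors $(f_w(u))_w$ and $(f_w(v))_w$. This cancels every first-order change in accuracy. On the diagonal $u=v$, the weights are also orthogonal to $(f_w'(u))_w$, which cancels every change in the baseline hazard. Changes in $\beta$ and $\sigma^2$ remain.

The next result shows that root-$n$ inference extends neither to absolute risks nor to sensitivities that depend freely on the exposure.

**Theorem 4.** *Assume Conditions 1 and 2, and let $\Psi$ be either of the following.*

*(a) A real functional of $(\theta,\Lambda,V)$ that has a nonzero derivative at the truth in some $H^r$ direction of $\log\lambda$ alone. Examples are $\Lambda(t)$ for $t>0$ and $\int_0^\tau\Lambda(t)\,dt$.*

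*(b) The coefficient $\beta_1$ of a covariate $X_1\in\{0,1\}$, in the larger model that has a separate function $h$ for each value of $X_1$.*

*Then, for every neighborhood $\mathcal U$ of the true parameter and every $B>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{\omega\in\mathcal U}P_\omega\{\sqrt n\,|\hat\Psi-\Psi(\omega)|>B\}\ge\tfrac12 .
$$

For the unrestricted model, define the measure in Condition 3 with increasing $j$-tuples of visits in place of pairs. We call the design a *$j$-visit design* if, almost surely, this measure is positive on every set of increasing $j$-tuples that has positive Lebesgue measure. Write $Z(t)=z(t,T)$.

**Theorem 5.** *Consider the unrestricted model under Condition 4. All statements are conditional on $(X,D\wedge\tau^*)$ and concern times before $D\wedge\tau$.*

*(a) In a three-visit design, the distribution of the observed data determines $F$, determines $a$ almost everywhere, and determines $e$ almost everywhere with respect to $dt\,dF(u)$.*

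*(b) The same holds in a two-visit design if $a$ is known or is constant in time. In that case,*
$$
F(t)=\sup_{\varphi\in L^2[0,t]}\Big\{2\int_0^t\varphi(s)\mu^\circ(s)\,ds-\int_0^t\!\!\int_0^t\varphi(s)\varphi(s')K^\circ(s,s')\,ds\,ds'\Big\}, \tag{7}
$$
*where $\mu^\circ(s)=E\{Z(s)-a(s)\}$ and $K^\circ(s,s')=E[\{Z(s)-a(s)\}\{Z(s')-a(s')\}]$ are identified from the diagnoses.*

*(c) In general, $F$ is not identifiable from two visits if $a$ is unrestricted, nor from one visit if $a$ is known.*

Without the completeness requirement, the right side of (7) is still a lower bound for $F(t)$, analogous to the moment bound of Chao (1987). The proofs are in the Supplementary Material.

## 5. Discussion

Learning the sensitivity from the cohort affects relative and absolute risks differently. A small common delay in detection is nearly indistinguishable from a change of time scale. Such a change alters absolute risks but leaves hazard ratios unchanged. This explains why Theorems 3 and 4 hold together.

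Our assumptions on accuracy are much weaker than those of Deng, Zeng and Wang (2026), but some other assumptions are stronger. Theorem 3 requires smooth hazards, baseline covariates, follow-up of vital status beyond the visit window, and some pairs of closely spaced visits. For a fixed minimum gap, we prove only the bound in Theorem 2(b). Like those authors, we assume that diagnoses are independent given the onset time.

We have not optimized the smoothness threshold or the rate for $\Lambda$. The preliminary estimator maximizes a nonconcave likelihood, and its computation and finite-sample behavior remain to be studied.

## 6. Significance Statement

Corrections for misdiagnosis commonly borrow accuracy values from other populations and treat early and advanced disease alike. We show that, in large samples with suitably spread visits, neither step is necessary. Two imperfect diagnoses per person support efficient inference on hazard ratios, and three determine the onset distribution without a hazard model.

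# Supplementary Material

Sections A–E prove the results of Section 4. They use Lemmas S1–S5, which are proved independently in Section F.

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $g$, $\omega$ or $\dot\omega$. A dot denotes the derivative at $\omega_0$ in the direction $\dot\omega$. Let $A_0=A_{\omega_0}$, and let $\|\cdot\|_P$ be the $L^2$ norm under the true law $P$. Put $m=r-2$, so that $H^r$ embeds in $C^m$ on the intervals and on $\mathbb T$. Smoothness norms of symmetric kernels are taken on the triangle $s\le t$.

A *group* $w=(x,y)$, with $0\le y<\tau^*$, consists of the subjects with $X=x$ and $D>y$. Put $\mathcal L(v)=E\exp(-ve^b)$, $\rho=e^{\beta^\top x}$ and $v_w=e^{\gamma^\top x}V(y)$. The survival probability and the onset density of the group are
$$
S_w=\mathcal L(v_w),\qquad f_w(u)=-\lambda(u)\rho\,\mathcal L'\{\rho\Lambda(u)+v_w\}/S_w. \tag{S1}
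$$
In the ordinary Cox model, $\mathcal L(v)=e^{-v}$ and $v_w=0$. In the joint model, $\mathcal L$ is analytic on $(0,\infty)$, and $\mathcal L''/\mathcal L'$ is strictly increasing by the Cauchy–Schwarz inequality.

Two groups with $y,y'\ge\tau$ form a *separating pair* if $\log\{f_w(t)/f_{w'}(t)\}$ has a nowhere vanishing derivative with respect to $\Lambda(t)$. In the joint model, this holds when $x=x'$ and $y\ne y'$. In the ordinary Cox model, it holds when $\beta^\top x\ne\beta^\top x'$.

Let $\mu_w(t)=E\{Z(t)\mid w\}$, $K_w(s,t)=E\{Z(s)Z(t)\mid w\}$ and $\Sigma_w=K_w-\mu_w\otimes\mu_w$. With a subscript $0$ for true values, define
$$
\mathcal M_x(\omega)=\sup_{y<\tau^*}|S_w-S_{0w}|+\sup_{\tau\le y<\tau^*}\big(\|\mu_w-\mu_{0w}\|_2+\|K_w-K_{0w}\|_2\big),
$$
and let $\mathcal M=(E\mathcal M_X^2)^{1/2}$. Define $\mathcal N_x(\dot\omega)$ and $\mathcal N(\dot\omega)$ in the same way, with $\dot S_w,\dot\mu_w,\dot K_w$ in place of the differences. Finally, let $\mathfrak d(\omega)=\|L(\omega)/L(\omega_0)-1\|_P$.

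## A. Proof of Lemma 1

By Lemma S2, it suffices to prove that
$$
\mathcal M(\omega)=0\quad\Longrightarrow\quad(k,\omega)=(k_0,\omega_0). \tag{S2}
$$
Suppose that $\mathcal M(\omega)=0$. By continuity, the two parameters give the same $S_w$ for every $x$ in the support. They also give the same $\mu_w$ and $\Sigma_w$ when $y\ge\tau$.

Write both $e$ and $e_0$ in the form (3) with exponent $\min(k,k_0)$, allowing $h(t,t)=0$ for the moment. Lemma S3(b) and (c) give
$$
W_e\Gamma_wW_e^*=W_{e_0}\Gamma_{0w}W_{e_0}^*. \tag{S3}
$$
Comparing multipliers yields
$$
h(t,t)^2f_w(t)=h_0(t,t)^2f_{0w}(t). \tag{S4}
$$
If $k\ne k_0$, exactly one side vanishes. Hence $k=k_0$.

In the joint model, put $G_\sigma(s)=-\mathcal L'\{\mathcal L^{-1}(s)\}$, which is analytic on $(0,1)$. At $t=0$, (S4) gives
$$
e^{\beta^\top x}G_\sigma(S_w)=c\,e^{\beta_0^\top x}G_{\sigma_0}(S_w),
$$
with $c$ free of $w$. For fixed $x$, the values $S_w$ fill an interval, so $G_\sigma/G_{\sigma_0}$ is constant on $(0,1)$. As $s\uparrow1$,
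$$
(\log G_\sigma)'(s)\to \mathcal L''(0)/\mathcal L'(0)^2=e^{\sigma^2}.
$$
Therefore $\sigma=\sigma_0$. Then $(\beta-\beta_0)^\top x$ is constant on the support, so $\beta=\beta_0$. Equality of the $S_w$ now gives $\gamma=\gamma_0$ and $V=V_0$. In the ordinary Cox model, (S4) at $t=0$ gives $\beta=\beta_0$ directly.

Taking the ratio of (S4) over a separating pair gives $\Lambda=\Lambda_0$. Thus $\Gamma_w=\Gamma_{0w}=RR^*$, with $R$ as in Lemma S3(b). By (S3), the operator $B=(W_{e_0}R)^{-1}W_eR$ satisfies $B=(B^{-1})^*$. It is therefore both lower and upper triangular, so it is multiplication by a function $\alpha$. Since $\alpha>0$ and $\alpha=1/\alpha$, we have $W_e=W_{e_0}$ and $h=h_0$. Finally, $\mu_w=a+H_ef_w$ gives $a=a_0$. ∎

## B. Proof of Theorem 2

Each $\Omega_k$ is compact in the supremum norm, so the maximizer exists. Its metric entropy in that norm at radius $\delta$ is $O(\delta^{-2/r})$ (Birman and Solomjak, 1967). By Lemma S1, the same bound holds for the Hellinger bracketing entropy of the model, and $\mathfrak d$ is equivalent to the Hellinger distance.

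A maximum likelihood estimator over a class with bracketing entropy $O(\delta^{-\alpha})$, $\alpha<2$, has Hellinger error $O_p(n^{-1/(2+\alpha)})$ (van de Geer, 2000, Theorem 7.4). Together with Lemma S2, this gives
$$
\mathcal M(\tilde\omega)\lesssim g^m+O_p(n^{-r/(2r+2)}). \tag{S5}
$$

The function $\mathcal M$ is continuous on each compact set $\Omega_k$. By (S2), if $\mathcal M(\omega)$ is small enough, then $k=k_0$ and $\dot\omega=\omega-\omega_0$ is as small as we wish in the supremum norm. Since $\|\dot\omega\|$ is bounded, Lemmas S1 and S5 give
$$
\mathcal N(\dot\omega)\le\mathcal M(\omega)+O(\|\dot\omega\|_\infty^2)\le\mathcal M(\omega)+O\{\mathcal N(\dot\omega)^{2\kappa}\}.
$$
Here $2\kappa>1$ and $\mathcal N(\dot\omega)\lesssim\|\dot\omega\|_\infty$ is small, so $\mathcal N(\dot\omega)\le2\mathcal M(\omega)$. By Lemmas S4 and S5,
$$
|\theta-\theta_0|\lesssim\mathcal M(\omega),\qquad\|\omega-\omega_0\|_\infty\lesssim\mathcal M(\omega)^\kappa
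$$
whenever $\mathcal M(\omega)$ is below a fixed threshold. Both parts now follow from (S5). ∎

## C. Proof of Theorem 3

**The information.** Lemmas S2 and S4 give $|\dot\theta|\lesssim\|A_0\dot\omega\|_P$ for all $\dot\omega\in\mathcal H$. Scores for the law of $(X,N,Q,C)$ are orthogonal to the range of $A_0$, because $E(A_0\dot\omega\mid X,N,Q,C)=0$. Hence
$$
v^\top\mathcal Iv=\inf_{\dot\omega:\,\dot\theta=v}\|A_0\dot\omega\|_P^2\gtrsim|v|^2 .
$$
Fix $v$, and put $\psi=v^\top\mathcal I^{-1}\ell^*$ and $\bar v=(v,0)\in\mathcal H$. Then $\psi$ lies in the closure of the range of $A_0$, and $P(\psi\,A_0\eta)=\langle\bar v,\eta\rangle$ for every $\eta\in\mathcal H$.

**The regularized information operator.** Condition on the first half of the sample, on the event $\tilde k=k_0$. Let $\mathbb P$ be the empirical measure of the second half. Put $\tilde A=A_{\tilde\omega}$ and $\eta_0=\omega_0-\tilde\omega$. The norm $\|\eta_0\|$ is bounded. Since $\kappa>2/3$ and $r\ge11$, Theorem 2 gives $\delta_n:=\|\eta_0\|_\infty=o_p(n^{-1/4})$.

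Define $\zeta(O)\in\mathcal H$ by $\langle\zeta(O),\eta\rangle=\tilde A\eta(O)$, and set
$$
\Xi=P(\zeta\otimes\zeta)+\frac{\mathrm{Id}}{n'},\qquad \Xi_n=\mathbb P(\zeta\otimes\zeta)+\frac{\mathrm{Id}}{n'},\qquad \|\eta\|_*^2=\|A_0\eta\|_P^2+\frac{\|\eta\|^2}{n'}.
$$
By Lemmas S2 and S5, $\|\eta\|_\infty\lesssim M_n\|\eta\|_*$, where $M_n=n^{(1-\kappa)/2}=o(n^{1/6})$. Lemma S1 then gives, uniformly in $\eta$,
$$
\|(\tilde A-A_0)\eta\|_P\lesssim\delta_nM_n\|\eta\|_*=o_p(1)\|\eta\|_*,\qquad\langle\eta,\Xi\eta\rangle=\{1+o_p(1)\}\|\eta\|_*^2. \tag{S6}
$$
Consequently, $\sup_O\|\Xi^{-1/2}\zeta(O)\|=O_p(M_n)$. The operator $E_n=\Xi^{-1/2}(\Xi_n-\Xi)\Xi^{-1/2}$ is a centered average of independent rank-one operators. Computing the second moment of its Hilbert–Schmidt norm gives
$$
\|E_n\|=O_p(M_n^2n^{-1/2})=o_p(1). \tag{S7}
$$

**Approximation of the influence function.** The vector $\eta_n=\Xi^{-1}\bar v$ minimizes $\langle\eta,\Xi\eta\rangle-2\langle\bar v,\eta\rangle$. By (S6), this criterion equals
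$$
\|A_0\eta-\psi\|_P^2+\|\eta\|^2/n'-\|\psi\|_P^2+o_p(1)\|\eta\|_*^2 .
$$
Comparison with $\eta=0$ shows that $\|\eta_n\|_*=O_p(1)$, and hence $\|\Xi^{-1/2}\bar v\|=O_p(1)$. Next compare with a fixed $\eta$ for which $A_0\eta$ is arbitrarily close to $\psi$. Using (S6) once more, we obtain
$$
\|\tilde A\eta_n-\psi\|_P=o_p(1),\qquad\|\eta_n\|=o_p(n^{1/2}). \tag{S8}
$$

**Expansion.** The minimizer of (5) is $\Xi_n^{-1}\mathbb P\zeta$. Scores have mean zero under their own parameter, so $P\{\zeta L(\tilde\omega)/L(\omega_0)\}=0$. The error of the updated estimate in the direction $v$ is therefore
$$
\langle\bar v,\Xi_n^{-1}\mathbb P\zeta-\eta_0\rangle=\langle\bar v,\Xi_n^{-1}(b_1+b_2+b_3)\rangle,
$$
where
$$
b_1=(\mathbb P-P)\{\zeta(1-\tilde A\eta_0)\},\qquad b_2=P\Big[\zeta\Big\{1-\tilde A\eta_0-\frac{L(\tilde\omega)}{L(\omega_0)}\Big\}\Big],\qquad b_3=-\frac{\eta_0}{n'}.
$$
By Lemma S1, the expression in braces in $b_2$ is uniformly $O(\delta_n^2)$. A variance calculation, the Cauchy–Schwarz inequality and the bound $\Xi\ge\mathrm{Id}/n'$ give, respectively,
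$$
\|\Xi^{-1/2}b_1\|=O_p(M_nn^{-1/2}),\qquad\|\Xi^{-1/2}b_2\|\lesssim\delta_n^2,\qquad\|\Xi^{-1/2}b_3\|\lesssim n^{-1/2}.
$$
By (S7), replacing $\Xi_n^{-1}$ by $\Xi^{-1}$ changes the error by $O_p(M_n^3/n)=o_p(n^{-1/2})$. By (S8),
$$
\langle\eta_n,b_1\rangle=\mathbb P\psi+o_p(n^{-1/2}),\qquad\langle\eta_n,b_2\rangle=O_p(\delta_n^2),\qquad\langle\eta_n,b_3\rangle=o_p(n^{-1/2}).
$$
Averaging over the two halves proves the stated expansion. An estimator with this expansion is regular and efficient (van der Vaart, 1998, Lemma 25.23).

Finally, $(\mathbf J/n')^{-1}$ is the $\theta$-block of $\Xi_n^{-1}$. By (S6)–(S8),
$$
\langle\bar v,\Xi_n^{-1}\bar v\rangle=\{1+o_p(1)\}P(\psi\,A_0\eta_n)\to_pP\psi^2=v^\top\mathcal I^{-1}v.
$$
As $v$ is arbitrary, $\hat{\mathcal I}\to_p\mathcal I$. ∎

## D. Proof of Theorem 4

We first show that every score for $\Lambda$ is a limit of scores for $h$. Let $f(u)$ be the joint density of $(T,Y,\Delta)$ at $T=u$, given $X$, without the censoring factor. For a direction in $\log\lambda$ alone, put $c=\dot\Lambda/\lambda$, so that $c(0)=0$.

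The integral $\int_0^uf$ depends on $u$ and $\Lambda$ only through $\Lambda(u)$. Hence $\dot f=(cf)'$. The law of $(Y,\Delta)$ does not change, so
$$
\dot L=\int_0^\tau\{\pi(u)-\pi(\infty)\}(cf)'(u)\,du.
$$
Let $\pi_j(u)$ be $2\xi_j-1$ times the product defining $\pi(u)$ with its $j$th factor removed. It is continuous at $Q_j$, since the visit times are distinct. Integration by parts between successive visits gives
$$
\dot L=-\sum_{j:Q_j\le Y}\Big[\int_0^{Q_j}(\pi_jfc)(u)\,\partial_ue(Q_j,u)\,du-(\pi_jfc)(Q_j)\,e(Q_j,Q_j)\Big]. \tag{S9}
$$

A direction in $h$ alone contributes $\sum_j\int_0^{Q_j}(\pi_jf)(u)\,\dot e(Q_j,u)\,du$. Take
$$
\dot e_\delta(t,u)=c(u)\,\partial_ue(t,u)\min\Big(1,\frac{t-u}\delta\Big)-c(t)\,e(t,t)\,\frac{\exp\{-(t-u)/\delta\}}{\delta}.
$$
This equals $(t-u)^{k_0}\dot h_\delta/k_0!$ for a continuous $\dot h_\delta$. Indeed, if $k_0\ge1$, then $e(t,t)=0$ and $\partial_ue$ contains the factor $(t-u)^{k_0-1}$.

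As $\delta\downarrow0$, the contribution of $\dot e_\delta$ converges boundedly and pointwise to the negative of (S9). Each $\dot h_\delta$ is a uniform limit of polynomials, and $L$ is bounded below. We can therefore complete the given direction in $\log\lambda$ by a direction in $h$, so that $\dot\omega\in\mathcal H$ and $\|A_0\dot\omega\|_P$ is arbitrarily small.

In case (a), scale the original direction so that $\dot\Psi=1$. In case (b), the score for $\beta_1$ is $X_1$ times the score for $\dot\Lambda=\Lambda$. Applying the construction to the function $h$ of the subjects with $X_1=1$ again gives $\dot\Psi=1$ and an arbitrarily small score.

Let $\omega_n=\omega_0+3Bn^{-1/2}\dot\omega$. For large $n$, this is an admissible parameter in $\mathcal U$, and $\sqrt n|\Psi(\omega_n)-\Psi(\omega_0)|>2B$. By Pinsker's inequality, the total variation distance between the two sample distributions is at most $\sqrt n\,\mathfrak d(\omega_n)$, which tends to $3B\|A_0\dot\omega\|_P$. For any estimator, the two error probabilities sum to at least one minus this distance. Letting $\|A_0\dot\omega\|_P$ tend to zero completes the proof. ∎

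## E. Proof of Theorem 5

The value of $D\wedge\tau^*$ is observed when $\Delta=1$ or $Y=\tau^*$, and in particular when $C=\tau^*$. By conditional independence of the diagnoses, a $j$-visit design determines $E\{Z(t_1)\cdots Z(t_i)\}$ almost everywhere for each $i\le j$. Fix $0<t<D\wedge\tau$, and write $\langle\varphi,Z\rangle=\int_0^t\varphi Z$.

**(a)** We claim that the variables $c+\langle\varphi,Z\rangle$ are dense in $L^2\{\sigma(T\wedge t)\}$. Suppose that $\phi(T\wedge t)$ is orthogonal to all of them. Then it has mean zero, and $\int_0^se(s,u)\phi(u)\,dF(u)=0$ for almost every $s\le t$. Condition 4 gives $\phi=0$ on $[0,t)$, $F$-almost everywhere. Since $F(t)<1$, the zero mean gives $\phi(t)=0$. This proves the claim.

Let $Z'$ come from another model that satisfies Condition 4 and has the same first three moments. The map $c+\langle\varphi,Z\rangle\mapsto c+\langle\varphi,Z'\rangle$ preserves inner products. It therefore extends to a unitary map $U$ between the two $L^2$ spaces, with $U1=1$.

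Let $M_\varphi$ and $M'_\varphi$ denote multiplication by the bounded variables $\langle\varphi,Z\rangle$ and $\langle\varphi,Z'\rangle$. Their bilinear forms on the dense subspaces involve only moments of order at most three. Hence $UM_\varphi=M'_\varphi U$. For every $i\ge1$, it follows that
$$
E\langle\varphi,Z\rangle^i=\langle M_\varphi^i1,1\rangle=\langle (M_\varphi')^i1,1\rangle=E\langle\varphi,Z'\rangle^i .
$$
Moments determine the law of a bounded variable. So $Z$ and $Z'$ have the same law as random elements of $L^2[0,t]$.

The density claim also shows that this random element generates $\sigma(T\wedge t)$, up to null sets. Since $F$ is continuous, the only atom of this $\sigma$-field is $\{T\ge t\}$, on which $Z=a$. The law of $Z$ therefore has exactly one point mass. Its location is $a$ and its size is $1-F(t)$, so both are identified.

Applying the same argument at $u\le t$ shows that $\{T\le u\}$ is almost surely the event that $Z\ne a$ in $L^2[0,u]$. Hence
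$$
E[\{Z(s)-a(s)\}1\{T\le u\}]=\int_0^ue(s,v)\,dF(v)
$$
is identified for almost every $s\le t$ and every rational $u\le t$. This identifies $e$.

**(b)** If $a$ is constant, it is the essential limit of $EZ(s)$ as $s\downarrow0$, because $|EZ(s)-a|\le F(s)$. So $\mu^\circ$ and $K^\circ$ are identified in both cases.

The variable $\zeta_\varphi=\langle\varphi,Z-a\rangle$ vanishes on $\{T>t\}$. The expression in braces in (7) therefore equals
$$
2E\zeta_\varphi-E\zeta_\varphi^2=F(t)-E(1\{T\le t\}-\zeta_\varphi)^2 .
$$
By Condition 4, the $\zeta_\varphi$ are dense in $L^2([0,t],dF)$, which proves (7). Along any maximizing sequence $\varphi_i$, we have $\zeta_{\varphi_i}\to1\{T\le t\}$ in mean square. Thus
$$
\int_0^t\varphi_i(s')K^\circ(s',s)\,ds'\to\int_0^te(s,u)\,dF(u),
$$
and varying $t$ identifies $e$.

**(c)** Let $T$ be independent of $(X,D)$, with a bounded density and $0<F(\tau)<1$. Let $a$ be constant, and let $e(t,u)=J$ for $u\le t$, where $0<a<a+J<1$. Then $EZ(t)=a+JF(t)$, and $\operatorname{cov}\{Z(s),Z(t)\}=J^2F(s)\{1-F(t)\}$ for $s\le t$.

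For $c$ near one, put $m_c=cF+(1-F)/c$ and
$$
F_c=cF/m_c,\qquad e_c(t,u)=Jm_c(t)1\{u\le t\},\qquad a_c=a+(1-c)JF.
$$
This model satisfies Condition 4 and has the same mean and covariance. It therefore gives the same law for any two diagnoses, although $F_c\ne F$ when $c\ne1$. For one diagnosis with $a$ fixed, replace $(F,J)$ by $(cF,J/c)$ on $[0,\tau]$. ∎

## F. Useful Lemmas

**Lemma S1.** *The likelihood (4) is bounded above and away from zero, uniformly over the data and the parameter spaces. For $\omega,\omega'\in\Omega_k$,*
$$
|A_\omega\dot\omega|\lesssim\|\dot\omega\|_\infty,\qquad|(A_\omega-A_{\omega'})\dot\omega|\lesssim\|\omega-\omega'\|_\infty\|\dot\omega\|_\infty,
$$
$$
|L(\omega)/L(\omega')-1-A_{\omega'}(\omega-\omega')|\lesssim\|\omega-\omega'\|_\infty^2 .
$$
*Also, $\mathcal N(\dot\omega)\lesssim\|\dot\omega\|_\infty$, and $|\mathcal M(\omega)-\mathcal N(\omega-\omega_0)|\lesssim\|\omega-\omega_0\|_\infty^2$ on $\Omega_{k_0}$.*

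**Proof.** We have $\epsilon^{\bar N}\le\pi\le1$, and $X$, $\theta$, $\log\lambda$ and $\log\nu$ are bounded. This gives the bounds on $L$.

Write $b=\sigma b'$ with $b'$ standard normal. The first two derivatives of the integrand in (4), with respect to $\omega$ in the supremum norm, are bounded by a fixed polynomial in $|b'|$ and $e^{\sigma b'}$. Thus $L$ has uniformly bounded first and second derivatives. So do $S_w$, $\mu_w$ and $K_w$, by the same argument. Taylor's formula on the convex set $\Omega_k$ gives the remaining claims. ∎

**Lemma S2.** *For every $k\le\bar k$ and $\omega\in\Omega_k$, we have $\mathcal M(\omega)\lesssim\mathfrak d(\omega)+g^m$. If $g=0$, then $\mathcal N(\dot\omega)\lesssim\|A_0\dot\omega\|_P$ for all $\dot\omega\in\mathcal H$.*

**Proof.** Let $\mathfrak d_x$ be the version of $\mathfrak d(\omega)$ conditional on $X=x$. For any bounded statistic $G$,
$$
|E_\omega(G\mid x)-E(G\mid x)|\le\mathfrak d_x\,E(G^2\mid x)^{1/2}.
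$$
Condition 3 bounds $P(C=\tau^*\mid x)$ below. Taking $G=1\{Y>y\}$ thus gives $|S_w-S_{0w}|\lesssim\mathfrak d_x$.

For $y\ge\tau$, let $\varphi=S_wK_w-S_{0w}K_{0w}$, and take
$$
G=1\{Y>y\}\sum_{j<l}\varphi(Q_j,Q_l)\xi_j\xi_l.
$$
Let $\mathcal Q$ be the measure in Condition 3 with $\{C>y\}$ in place of $\{C=\tau^*\}$. The difference of the means is $\int\varphi^2d\mathcal Q$, and $E(G^2\mid x)\le\bar N^2\int\varphi^2d\mathcal Q$. Hence the $L^2$ norm of $\varphi$ on $\{t-s>g\}$ is $O(\mathfrak d_x)$.

Since $g\le\tau/4$, the corresponding measure for single visits is at least a constant times Lebesgue measure on $[0,\tau]$. The same argument gives $\|S_w\mu_w-S_{0w}\mu_{0w}\|_2\lesssim\mathfrak d_x$.

If $g>0$, cover the band $\{0\le t-s\le g\}$ by triangles $\{s_i\le s\le t\le s_i+3g\}$ with bounded overlap. On each triangle, $\varphi$ is within $O(g^m)$ of a polynomial of degree less than $m$. The $L^2$ norm of such a polynomial on the triangle is bounded by a constant times its norm on the part where $t-s>g$. By scaling, the constant is free of $g$. Summing gives $\|\varphi\|_2\lesssim\mathfrak d_x+g^m$.

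Since $S_w$ is bounded below, the first claim follows by integrating over $x$. For the second, apply the first to $\omega_0+s\dot\omega$, divide by $s$, and let $s\downarrow0$. ∎

For the next lemma, let $\mathfrak A$ be the algebra of operators on $L^2[0,\tau]$ of the form
$$
(B\varphi)(t)=\alpha(t)\varphi(t)+\int_0^\tau B(t,u)\varphi(u)\,du,
$$
with a continuous *multiplier* $\alpha$ and a bounded kernel. The representation is unique, because a nonzero multiplication operator is not compact. Let $\|B\|_{\mathfrak A}$ be the sum of the two essential supremum norms. Multipliers multiply under composition, and $\|B_1B_2\|_{\mathfrak A}\lesssim\|B_1\|_{\mathfrak A}\|B_2\|_{\mathfrak A}$.

Call $B$ *lower triangular* if its kernel vanishes for $u>t$. If its multiplier also has no zeros, the Volterra series gives a lower triangular inverse in $\mathfrak A$. Our use of triangular factors follows the classical theory of Gohberg and Krein (1970). Define
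$$
I\varphi(t)=\int_0^t\varphi,\qquad H_e\varphi(t)=\int_0^te(t,u)\varphi(u)\,du,\qquad\Gamma_w\varphi=f_w\varphi-f_w\int_0^\tau f_w\varphi .
$$

**Lemma S3.** *Let $e(t,u)=(t-u)^kh(t,u)/k!$ on $\mathbb T$, with $h\in C^{k+1}(\mathbb T)$.*

*(a) $H_e=I^{k+1}W_e$, where $W_e$ is lower triangular with multiplier $h(t,t)$ and kernel $\partial_t^{k+1}e$. Moreover, $\|h\|_\infty\lesssim\|W_e\|_{\mathfrak A}$.*

*(b) $\Sigma_w$ is the kernel of $I^{k+1}W_e\Gamma_wW_e^*(I^*)^{k+1}$. Also, $\Gamma_w=RR^*$ for a lower triangular $R$ with multiplier $f_w^{1/2}$.*

*(c) Let $B\in\mathfrak A$ be self-adjoint with multiplier $\alpha$. If the kernel $\Sigma$ of $I^{k+1}B(I^*)^{k+1}$ is $C^{2k+2}$ on the triangle, then $\|B\|_{\mathfrak A}+\|\alpha\|_{C^1}\lesssim\|\Sigma\|_{C^{2k+2}}$.*

**Proof.** (a) Differentiate $H_e\varphi$ a total of $k+1$ times. On the diagonal, $\partial_t^je$ vanishes for $j<k$ and equals $h$ for $j=k$. This gives the factorization. Next,
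$$
\partial_t^ke(t,u)=h(u,u)+\int_u^t\partial_s^{k+1}e(s,u)\,ds,
$$
and Taylor's formula gives $\|h\|_\infty\le\|\partial_t^ke\|_\infty$.

(b) By definition, $\Sigma_w$ is the kernel of $H_e\Gamma_wH_e^*$. The factorization of $\Gamma_w$ is the hazard identity of Efron and Johnstone (1990). To verify it, put $\bar F(u)=1-\int_0^uf_w>0$ and $G(u)=\int_u^\tau f_w\varphi$, and define $R^*\varphi=f_w^{1/2}(\varphi-G/\bar F)$. Then $(R^*\varphi)^2=f_w\varphi^2+(G^2/\bar F)'$. Integration gives $\|R^*\varphi\|_2^2=\langle\varphi,\Gamma_w\varphi\rangle$.

(c) For $s\le t$,
$$
\partial_s^k\partial_t^k\Sigma(s,t)=\int_0^s\alpha(u)\,du+\int_0^s\!\!\int_0^tB(u,v)\,dv\,du .
$$
Applying $\partial_s\partial_t$ recovers the kernel of $B$ on $s<t$. Applying $\partial_s-\partial_t$ and letting $s\uparrow t$ recovers $\alpha(t)$, since the kernel is symmetric. These formulas use derivatives of $\Sigma$ of orders $2k+2$ and $2k+1$, respectively. ∎

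In the last two lemmas, undotted quantities take their true values, and $k=k_0$. The contrast in Lemma S4 is in the spirit of functional differencing (Bonhomme, 2012). It compares populations that share one test, as in Hui and Walter (1980).

**Lemma S4.** *For all $\dot\omega\in\mathcal H$, we have $|\dot\theta|\lesssim\mathcal N(\dot\omega)$.*

**Proof.** *Step 1: the derivative of the onset density.* Let $\varsigma$ be the component of $\dot\theta$ for $\sigma^2$, and put $\vartheta=(\dot\beta,\varsigma)$. In the ordinary Cox model, omit $\varsigma$ throughout.

The heat equation for the normal density gives $\partial_{\sigma^2}\mathcal L(v)=\{v\mathcal L'(v)+v^2\mathcal L''(v)\}/2$. Differentiating $S_w=\mathcal L(v_w)$ therefore yields
$$
\dot v_w=\frac{\dot S_w}{\mathcal L'(v_w)}-\varsigma J(v_w),\qquad J(v)=\frac12\Big\{v+v^2\frac{\mathcal L''(v)}{\mathcal L'(v)}\Big\}. \tag{S10}
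$$
Put $c=\dot\Lambda/\lambda$. Differentiating (S1) and substituting (S10), we obtain, uniformly in $u$,
$$
\dot f_w=(cf_w)'+G_w\vartheta+O(|\dot S_w|), \tag{S11}
$$
where the row vector $G_w(u)$ is defined by
$$
G_w\vartheta=-\frac{\lambda\rho}{S_w}\Big[\dot\beta^\top x\,(\mathcal L'+\rho\Lambda\mathcal L'')+\varsigma\{\partial_{\sigma^2}\mathcal L'-J(v_w)\mathcal L''\}\Big].
$$
Here the derivatives of $\mathcal L$ are evaluated at $\rho\Lambda(u)+v_w$. In the same notation,
$$
f_w'=-\frac{\lambda\rho}{S_w}\Big(\frac{\lambda'}{\lambda}\mathcal L'+\lambda\rho\mathcal L''\Big).
$$

*Step 2: a finite set of groups.* For a finite set of groups with $y\ge\tau$, stack the $f_w$ into a vector $f$ and the $G_w$ into a matrix $G$. Let $f[u,v]=\int_0^1f'\{u+s(v-u)\}\,ds$ be the divided difference.

We claim that there are such a set and a nondegenerate compact interval $\mathcal J\subset(0,\tau)$ with three properties:

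1. The covariate values lie in the support and include $d+1$ affinely independent points.
2. The vectors $f(u)$ and $f[u,v]$ are linearly independent for $u,v\in\mathcal J$.
3. If $G(u)\vartheta\in\operatorname{span}\{f(u),f'(u)\}$ on an open subinterval of $\mathcal J$, then $\vartheta=0$.

In the joint model, fix $u_0\in(0,\tau)$ and $d+1$ affinely independent support points. Suppose that
$$
\alpha_1f_w(u_0)+\alpha_2f_w'(u_0)+G_w(u_0)\vartheta=0
$$
at these points for all $y\in[\tau,\tau^*)$. For each $x$, this is an analytic identity in $v=v_w$ on an interval, so it holds for all $v>0$.

If $\varsigma\ne0$, we can solve the identity for $J(v)$. The solution is analytic for $v>-\rho\Lambda(u_0)$, and in particular near zero. Then $\mathcal L''/\mathcal L'=(2J-v)/v^2$ extends meromorphically across zero. It is bounded as $v\downarrow0$, so the extension is analytic. Hence $\mathcal L'$ extends analytically across zero. This is impossible, because its Taylor coefficients there have absolute values $e^{(j+1)^2\sigma^2/2}/j!$, and the series has radius of convergence zero. Thus $\varsigma=0$.

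The functions $\mathcal L'$ and $\mathcal L''$ are linearly independent on every interval. The coefficient of $\mathcal L'$ shows that $\dot\beta^\top x$ is the same at all $d+1$ points, so $\dot\beta=0$. The coefficient of $\mathcal L''$ then gives $\alpha_2=0$, and finally $\alpha_1=0$.

Thus $f_w(u_0)$, $f_w'(u_0)$ and the entries of $G_w(u_0)$ are linearly independent functions of $w$. They remain so on some finite set of groups that includes the chosen points. By continuity, the claim holds on a small interval around $u_0$.

In the ordinary Cox model, choose support points that satisfy property 1 and give at least three values of $\rho$. After each coordinate is divided by $f_w(u)$, the span of $f(u)$ and $f'(u)$ becomes $\operatorname{span}(1,\rho)$. This gives property 2 on a small interval. The vector $G\vartheta$ becomes $\dot\beta^\top x\{1-\rho\Lambda(u)\}$. If it lies in that span for two values of $u$, then so do both $\dot\beta^\top x$ and $\rho\,\dot\beta^\top x$. Write $\dot\beta^\top x=\alpha_1+\alpha_2\rho$. Then $\alpha_1\rho+\alpha_2\rho^2$ agrees with an affine function at three values of $\rho$, so $\alpha_2=0$. Hence $\dot\beta=0$, which is property 3.

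*Step 3: inversion of the diagnostic kernel.* For $\Phi\in H^{k+1}[0,\tau]$ supported in $\mathcal J$, the function $\phi=(W_e^*)^{-1}\Phi$ solves
$$
h(u,u)\phi(u)+\int_u^\tau\partial_t^{k+1}e(t,u)\,\phi(t)\,dt=\Phi(u).
$$
It vanishes to the right of $\mathcal J$. Since $m\ge2k+2$, repeated differentiation of this equation gives $\|\phi\|_{H^{k+1}}\lesssim\|\Phi\|_{H^{k+1}}$. Thus $\mathcal G\Phi=(-1)^{k+1}\phi^{(k+1)}$ defines a bounded linear map into $L^2$, and $H_e^*\mathcal G\Phi=\Phi$.

*Step 4: the contrast.* Let $\Pi(u,v)$ be the orthogonal projection onto the complement of $\operatorname{span}\{f(u),f[u,v]\}$. For $u\ne v$, this span equals $\operatorname{span}\{f(u),f(v)\}$. Hence $\Pi$ is symmetric in $(u,v)$ and annihilates both $f(u)$ and $f(v)$. It is $C^{m-1}$ on $\mathcal J^2$, and $\Pi(u,u)$ also annihilates $f'(u)$.

Take a nonzero smooth function $\chi$ supported in the interior of $\mathcal J$, and define
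$$
\Phi(u,v)=\tfrac12\chi(u)\chi(v)\,\Pi(u,v)\{G(u)+G(v)\}\vartheta,\qquad\varphi_w=(\mathcal G\otimes\mathcal G)\Phi_w .
$$
Since $m-1\ge2k+2$, we have $\|\varphi_w\|_2\lesssim|\vartheta|$.

Put $\dot K_w^\circ=\dot K_w-a\otimes\dot\mu_w-\dot\mu_w\otimes a$. Direct differentiation gives
$$
\dot K_w^\circ(s,t)=\int_0^\tau e(s,u)e(t,u)\dot f_w(u)\,du+\int_0^\tau\{\dot z(s,u)e(t,u)+e(s,u)\dot z(t,u)\}f_w(u)\,du .
$$
Multiply by $\varphi_w(s,t)$, integrate, and sum over $w$. The terms containing $\dot z$ vanish. Indeed, $\dot z$ does not depend on $w$, and for each $u$,
$$
\sum_wf_w(u)\int\varphi_w(\cdot,t)\,e(t,u)\,dt=\mathcal G\big[f(u)^\top\Phi(\cdot,u)\big]=0.
$$
The same holds with $s$ and $t$ exchanged. What remains is
$$
\sum_w\langle\varphi_w,\dot K_w^\circ\rangle=\int\Phi(u,u)^\top\dot f(u)\,du .
$$

Substitute (S11). The term $(cf)'=c'f+cf'$ is annihilated by $\Pi(u,u)$. Therefore
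$$
\int\chi(u)^2\,|\Pi(u,u)G(u)\vartheta|^2\,du\lesssim|\vartheta|\sum_{w=(x,y)}\mathcal N_x(\dot\omega).
$$
By property 3, the left side is a positive definite quadratic form in $\vartheta$. Hence $|\vartheta|\lesssim\sum_w\mathcal N_x$. In the joint model, (S10) at $y=\tau$ gives the same bound for $\dot v_w/v_w=\dot\gamma^\top x+\dot V(\tau)/V(\tau)$. By property 1, it then holds for $\dot\gamma$.

By continuity, the constants remain bounded when the chosen covariate values move within small neighborhoods. Each such neighborhood $\mathcal B$ has positive probability, and contains a point with $\mathcal N_x\le\mathcal N/P(X\in\mathcal B)^{1/2}$. Using these points proves the lemma. ∎

**Lemma S5.** *For all $\dot\omega\in\mathcal H$, we have $\|\dot\omega\|_\infty\lesssim\mathcal N(\dot\omega)^\kappa\|\dot\omega\|^{1-\kappa}$.*

**Proof.** We combine a stability estimate with interpolation, as is common in statistical inverse problems (Monard, Nickl and Paternain, 2021). On an interval or a triangle, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives
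$$
\|\varphi\|_{C^j}\lesssim\|\varphi\|_2^{(m-j)/(m+1)}\|\varphi\|_{C^m}^{(j+1)/(m+1)},\qquad j<m.
$$
For $j=2k+2$, the first exponent is $\kappa$. Put $\mathcal E=\mathcal N^\kappa\|\dot\omega\|^{1-\kappa}$. Lemmas S1 and S4 give $|\dot\theta|\lesssim\mathcal N\lesssim\mathcal E$.

As at the end of the previous proof, choose a separating pair $w,w'$ near a fixed one, with $\mathcal N_x+\mathcal N_{x'}\lesssim\mathcal N$. The functions $y\mapsto\dot S_{(x,y)}$, $\dot\mu_w$ and $\dot\Sigma_w$ have $L^2$ norms $O(\mathcal N)$. Their $C^m$ norms are $O(\|\dot\omega\|)$, as is seen by rescaling each integral over $[0,s]$ to $[0,1]$. Their $C^{2k+2}$ norms are therefore $O(\mathcal E)$, and the same holds for $w'$.

*The death hazard.* Equation (S10) gives $\|\dot V\|_{C^1}\lesssim\mathcal E$. This bounds the component of $\dot\omega$ for $\log\nu$.

*The onset hazard.* By Lemma S3(b) and (c), the operator
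$$
\dot B_w=W_{\dot e}\Gamma_wW_e^*+W_e\Gamma_wW_{\dot e}^*+W_e\dot\Gamma_wW_e^*
$$
has norm $O(\mathcal E)$ in $\mathfrak A$. Its multiplier is
$$
2h(t,t)\dot h(t,t)f_w(t)+h(t,t)^2\dot f_w(t),
$$
and this is $O(\mathcal E)$ in $C^1$. Divide by $h(t,t)^2f_w(t)$, and subtract the same expression for $w'$. We find that $\dot f_w/f_w-\dot f_{w'}/f_{w'}$ is $O(\mathcal E)$ in $C^1$.

By (S1) and (S10), this difference equals $\dot\Lambda$ times a $C^1$ function, plus terms that are $O(\mathcal N)$ in $C^1$. The function is bounded away from zero, because the pair is separating. Hence $\|\dot\Lambda\|_{C^1}\lesssim\mathcal E$. This bounds the component for $\log\lambda$. It also gives $\|\dot f_w\|_\infty+\|\dot\Gamma_w\|_{\mathfrak A}\lesssim\mathcal E$.

*The accuracy functions.* Write $\Gamma_w=RR^*$, and put $U=W_eR$ and $B=U^{-1}W_{\dot e}R$. Then
$$
B+B^*=U^{-1}(\dot B_w-W_e\dot\Gamma_wW_e^*)(U^*)^{-1},
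$$
which is $O(\mathcal E)$ in $\mathfrak A$. Since $B$ is lower triangular, $\|B\|_{\mathfrak A}\le\|B+B^*\|_{\mathfrak A}$. Thus $W_{\dot e}=UBR^{-1}$ is $O(\mathcal E)$, and Lemma S3(a) gives $\|\dot h\|_\infty\lesssim\mathcal E$. Finally, $\dot a=\dot\mu_w-H_{\dot e}f_w-H_e\dot f_w$ is $O(\mathcal E)$ in the supremum norm. ∎
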